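# On Loss Functions that Admit Coresets of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which losses $f$ the regression cost $\sum_{i=1}^n f(\mathbf a_i^T\mathbf x-b_i)$, $\mathbf x\in\mathbb R^d$, has strong coresets whose size does not depend on $n$. Such coresets exist for $\ell_p$ regression, while the known bounds for general losses grow at least like $\log n$. We answer the question for every loss satisfying a mild non-oscillation condition. Bounded coresets exist if and only if, up to constant factors,
$$f(t)\asymp |t|^p\,\omega_0\big(\big|\log|t|\big|\big)+|t|^q\,\omega_1\big(\big|\log|t|\big|\big),$$
where $0<p\le q$ and $\omega_0,\omega_1$ are nondecreasing and doubling. In that case $\epsilon^{-2}d^{\max(1,q/2)}\operatorname{polylog}(d/\epsilon)$ rows suffice, and the exponent of $d$ is optimal. Otherwise the size is unbounded already for $d=1$, even with a norm regularizer. For losses of power-logarithmic type with $p\le q\le2$ we also determine the growth in $n$. For example, it is $(\log\log n)^{1+o(1)}$ for $|t|\log(e+|t|)$.

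## 1 Introduction

A coreset replaces a large dataset by a small weighted subset that has nearly the same cost for every model. Ideally its size depends only on the dimension $d$ and the accuracy $\epsilon$. This is achieved for $\ell_p$ regression. For losses that are not homogeneous, the general constructions treat each scale of the cost separately, and their size grows with the number of rows $n$ [2, 3, 4]. Which losses allow this dependence to be removed? To our knowledge, no characterization was known.

Our starting point is the work of Chhaya, Dasgupta and Shit [1] on the objective $\|\mathbf{Ax}-\mathbf b\|_p^r+\lambda\|\mathbf x\|_q^s$. They observed that the degrees of the two terms decide whether regularization helps. If the degrees differ, rescaling the query makes the regularizer negligible. If they agree, the regularizer is present at every scale and lowers the sensitivities.

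We apply this principle to the rows themselves. Under a general loss, rows with small and large residuals behave like terms of different degrees. Rescaling the query may then isolate many rows, one after another, and a coreset must keep them all. We determine exactly when this cannot happen. In that case the rows of one degree also dominate a term of the other degree, which acts as a matching regularizer for the remaining rows. We show that a single sample then serves all scales.

### 1.1 Our Contributions

- We prove that a loss with bounded coresets must have the two-term form in the abstract (Theorem 4.1). This rules out the Huber, Tukey, Cauchy, log-cosh and hinge losses, and also $t^2\log(e+|t|)$.
- We prove that every loss of that form has coresets of size $\epsilon^{-2}d^{\max(1,q/2)}\operatorname{polylog}(d/\epsilon)$ (Theorem 6.1). The class goes beyond sums of powers. It contains $t^2(1+|\log|t||)$ and $|t|+t^2\log(e+|t|)$, for which all earlier bounds known to us grow with $n$.
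- For power-logarithmic losses with $p\le q\le2$ we give nearly matching bounds in both $d$ and $n$ (Theorem 6.4). The possible rates are $1$, $\log\log n$, and $(\log n)^\gamma$ with $0<\gamma\le1$.

### 1.2 Organization of the Paper

Section 2 reviews earlier work and Section 3 fixes notation and tools. Section 4 proves the negative result. Section 5 bounds Lewis weights simultaneously over all scales, and Section 6 uses these bounds to construct coresets. Section 7 discusses the assumptions and what remains open.

## 2 Related Work

For $\ell_p$ regression, sampling by Lewis weights gives coresets with $d^{\max(1,p/2)}$ rows, up to logarithms and the dependence on $\epsilon$ [5, 6, 7, 8]. Reis and Rothvoss [9] recently obtained size linear in $d$ for $p=1$. A sum of finitely many powers is handled by adding the sampling probabilities. Tukan et al. [10] bound sensitivities for costs comparable to powers of homogeneous convex functions.

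Clarkson and Woodruff [2] initiated sampling for general M-estimators. Musco et al. [3] bound the total sensitivity by $d^{\max(1,q/2)}\operatorname{polylog}n$ for losses with growth of degree $q$. The closest work to our upper bound is that of Jambulapati, Lee, Liu and Sidford [4]. They attach Lewis-type weights to each scale of the cost and add them over the scales. Their size is nearly linear in $d$, but it contains the logarithm of the range of costs, which for the Huber loss becomes $\log n$. We also use one set of weights per scale. Our new step controls their maximum over infinitely many scales.

Impossibility results are known for particular losses, such as the logistic loss [11]. Bounded rows together with a regularizer can restore small samples for classification [12]. We make no assumption on the rows.

Several of our tools are borrowed. The entropy estimate at a fixed scale follows [5, 7], and repeated halving follows [6]. The tree in Lemma 5.1 is built by region growing, as in metric Ramsey theory [13]. For $d=1$ that lemma resembles the sensitivity bound for the $1$-median [14]. Lemma 5.2 is a version of the bound on sums of online Lewis weights [15].

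## 3 Notations and Preliminaries

Vectors and matrices are boldface, and $\mathbf a_i$ is the $i$th row of $\mathbf A$. The letter $C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the loss unless we say otherwise. They may change from line to line.

### 3.1 Losses and Coresets

A *loss* is a continuous function $f:\mathbb R\to[0,\infty)$, not identically zero, with $f(0)=0$, that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

A loss is *tame* if it satisfies two conditions:

- It is locally Lipschitz away from $0$.
- For some $u_0>0$, each of the functions $u\mapsto\log f(\pm e^u)$ is convex, concave or identically $-\infty$ on each of $(-\infty,-u_0]$ and $[u_0,\infty)$.

The second condition says that the local degree $tf'(t)/f(t)$ is eventually monotone near $0$ and near infinity. By o-minimality [16], it holds for every loss defined by finitely many arithmetic operations, powers, exponentials, logarithms and case distinctions.

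A *gauge* is a nondecreasing function $\omega:[0,\infty)\to(0,\infty)$ with $\omega(2u)\le C\omega(u)$. Thus $\omega(Ku)\le(2K)^C\omega(u)$ for $K\ge1$. We call $f$ a *two-term loss* if there are $0<p\le q<\infty$ and gauges $\omega_0,\omega_1$ with
$$f(t)\asymp |t|^p\omega_0\big(\big|\log|t|\big|\big)+|t|^q\omega_1\big(\big|\log|t|\big|\big)\qquad(t\neq0).\tag{1}$$

An *$\epsilon$-coreset* is a vector $\tilde{\mathbf w}\ge0$ such that
$$\sum_i\tilde w_if(\mathbf a_i^T\mathbf x-b_i)\in(1\pm\epsilon)\sum_if(\mathbf a_i^T\mathbf x-b_i)\qquad\text{for all }\mathbf x.$$
Its size is the number of nonzero weights. For a regularized problem, the regularizer is added to both sums.

### 3.2 Lewis Weights

Let $\mathbf a_1,\dots,\mathbf a_N$ be nonzero and span $\mathbb R^d$. Let $0<r\le2$ and $\mathbf c\in(0,\infty)^N$. The equations
$$\mu_i=(\mathbf a_i^T\mathbf M^{-1}\mathbf a_i)^{r/2},\qquad \mathbf M=\sum_jc_j\mu_j^{1-2/r}\mathbf a_j\mathbf a_j^T$$
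have a unique positive solution. Indeed, they define a contraction of ratio $1-r/2$ in the metric $\max_i|\log(\mu_i/\mu_i')|$, as in [8]. The *Lewis weights* are $\tau_i(\mathbf c)=c_i\mu_i$. The vectors $\boldsymbol\theta_i=\mu_i^{-1/r}\mathbf M^{-1/2}\mathbf a_i$ have unit length and satisfy $\sum_i\tau_i\boldsymbol\theta_i\boldsymbol\theta_i^T=\mathbf I$. We use three properties.

- **(L1)** $\sum_i\tau_i=d$, and $\tau_i(t\mathbf c)=\tau_i(\mathbf c)$ for $t>0$.
- **(L2)** If $\mathbf c'\ge\mathbf c$, then $\mu_i(\mathbf c')\le\mu_i(\mathbf c)$.
- **(L3)** If $\mathbf c/K\le\mathbf c'\le K\mathbf c$, then $\tau_i(\mathbf c')\le K^2\tau_i(\mathbf c)$. Also, $\tau_i(\mathbf c+\mathbf c')\le\tau_i(\mathbf c)+\tau_i(\mathbf c')$ always.

(L1) is immediate. For (L2), put $K=\max_i\mu_i(\mathbf c')/\mu_i(\mathbf c)$. The equations give $K\le K^{1-r/2}$, so $K\le1$. (L3) follows from (L1) and (L2).

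### 3.3 Covering Estimates

We use two standard facts [17], with $N\ge2$.

*Dual Sudakov inequality.* Given $N$ linear functionals of norm at most $1$, a Euclidean ball of radius $R$ can be split into at most $\exp(CR^2t^{-2}\log N)$ sets, on each of which every functional varies by at most $t$.

*Dudley's inequality.* Let $H\subset\mathbb R^N$ lie in the centered Euclidean ball of radius $R$, and let $\mathcal N(t)$ be its Euclidean covering numbers. For independent uniform signs $\sigma_i$ and $0<t_0\le R$,
$$\mathbb E\sup_{\mathbf h\in H}\Big|\sum_i\sigma_ih_i\Big|\le C\Big(t_0\sqrt N+R+\int_{t_0}^R\sqrt{\log\mathcal N(t)}\,dt\Big).$$

## 4 Losses Without Bounded Coresets

**Theorem 4.1.** *Let $f$ be a tame loss. Fix $\epsilon\in(0,1)$, $s>0$ and any sequence $\lambda_n\ge0$. Suppose that all one-dimensional problems $\sum_{i=1}^nf(a_ix-b_i)+\lambda_n|x|^s$ have $\epsilon$-coresets of uniformly bounded size. Then $f$ is a two-term loss.*

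An *$(m,\delta)$-system* consists of $m$ rows $(a_j,b_j)$, weights $w_j>0$ and queries $x_j$ such that, for each $i$,
$$F_i:=w_if(a_ix_i-b_i)>0,\qquad\sum_{j\ne i}w_jf(a_jx_i-b_j)\le\delta F_i.$$
Its *spread* is $W=\max_jw_j/\min_jw_j$.

**Lemma 4.2.** *An $(m,\delta)$-system with $\delta\le(1-\epsilon)/11$ gives an instance with at most $2mW$ rows, every $\epsilon$-coreset of which has size at least $m$. This holds with or without the regularizer.*

*Proof.* Normalize so that $\min_jw_j=1$ and round the weights up to integers. This gives an $(m,2\delta)$-system. Take $w_j$ copies of row $j$. Now replace every $a_j$ by $Sa_j$ and every $x_i$ by $x_i/S$. The losses are unchanged, and for large $S$ the regularizer at $x_i$ is at most $2\delta F_i$.

Let $\tilde w_j$ be the total coreset weight on the copies of row $j$. The query $x_j$ gives $\tilde w_j\le(1+\epsilon)(1+4\delta)w_j\le4w_j$. If $\tilde w_i=0$, the coreset cost at $x_i$ is at most $10\delta F_i<(1-\epsilon)F_i$, a contradiction. ∎

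Put $\phi(u)=\log f(e^u)$, so that rescaling the query translates $\phi$. Each of the following two patterns gives an $(m,me^{-T})$-system with all $b_j=0$.

A *peak* is a triple $z,\rho,\nu$ with $\phi(z)$ finite and
$$\phi(z+j\rho)\le\phi(z)+\nu j-T\qquad(0<|j|\le m).$$
Here we take $a_j=e^{j\rho}$, $w_j=e^{-\nu j}$ and $x_i=e^{z-i\rho}$.

A *valley* is a list $z_1,\dots,z_m$ with all $\phi(z_i)$ finite and
$$\phi\Big(\frac{z_i+z_j}2\Big)\le\frac{\phi(z_i)+\phi(z_j)}2-T\qquad(i\ne j).$$
Here we take $a_j=x_j=e^{z_j/2}$ and $w_j=e^{-\phi(z_j)/2}$.

The existence of either pattern is unaffected by reflecting $\phi$ or adding a linear function to it.

*Proof of Theorem 4.1.* By Lemma 4.2 we can fix $m$ and $T$ for which no $(m,me^{-T})$-system exists. In particular there is no peak and no valley. We may assume that $f$ is not identically zero on $(0,\infty)$.

**Step 1: $\phi$ is finite.** Otherwise choose $z$ and $\rho>0$ with $\phi(z)$ finite and $\phi(z-\rho)=-\infty$. Since $\phi$ is nondecreasing, a large $\nu$ gives a peak.

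**Step 2: the two tails.** Let $\chi(u)$ be $\phi(u)$ or $\phi(-u)$, for $u\ge u_0$.

Suppose that $\chi$ is convex. For $c\ge u_0$, the function $z\mapsto\chi(z)/2-\chi((z+c)/2)$ is nondecreasing on $z\ge c$. If it were unbounded for every $c$, we could choose the points of a valley one after another. So for some $c$ the function $H(t)=\chi(c+t)$ satisfies $H(2t)\le2H(t)+C$. Iterating gives $2^{-k}H(2^kt)\le H(t)+C$. Hence $r=\lim_{t\to\infty}H(t)/t$ is finite and $H(t)\ge rt-C$. Convexity gives $H(t)\le H(0)+rt$. Thus $\chi(u)-ru$ is bounded.

Suppose that $\chi$ is concave, with right derivative $\chi'$. For $z\ge2u_0$ put $\rho=z/(2m)$. Then
$$\tfrac\rho2\big(\chi'(z-\tfrac\rho2)-\chi'(z+\tfrac\rho2)\big)\le2\chi(z)-\chi(z-\rho)-\chi(z+\rho)<2T.$$
The last inequality holds because otherwise concavity gives a peak with $\nu=(\chi(z+\rho)-\chi(z-\rho))/2$. So $\chi'(u)-\chi'(Ku)\le C/u$ for large $u$, where $K=(4m+1)/(4m-1)$. Summing along $u,Ku,K^2u,\dots$ shows that $\chi'$ has a finite limit $r$, and that $0\le\chi'(u)-r\le C/u$.

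We conclude that there are real numbers $p,q$ for which each of
$$\psi_0(u)=\phi(-u)+pu,\qquad\psi_1(u)=\phi(u)-qu\qquad(u\ge0)$$
is either bounded, or eventually nondecreasing with derivative $O(1/u)$. Therefore $e^{\psi_k}$ is comparable to its running maximum $\omega_k$, which is a gauge. Since $\psi_0$ is bounded below and $\phi(-u)\to-\infty$, we have $p>0$.

**Step 3: $p\le q$.** If $p>q$, take $z=0$ and $\nu=\rho(p+q)/2$. Then
$$\phi(j\rho)-\nu j=-|j|\rho(p-q)/2+O(\log(m\rho)),$$
which gives a peak for large $\rho$.

**Step 4: if $p=q$, then $\omega_0\asymp\omega_1$.** For $z>0$ take $\rho=2z$. For $1\le j\le2m+1$ we have $\psi_k(jz)\le\psi_k(z)+E$, where $E=C\log(2m+1)$. The choice $\nu=p\rho+T+E$ satisfies the peak inequalities for $j>0$. It also satisfies them for $j<0$ whenever
$$\psi_1(z)-\psi_0(z)\ge(m+1)(T+E).\tag{2}$$
So $\psi_1-\psi_0$ is bounded above, and by reflection it is bounded below.

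Gauges grow at most polynomially, so Steps 2–4 give (1) for $t>0$.

**Step 5: $f(-t)\asymp f(t)$.** On the negative half-line, either $f$ vanishes or Steps 1–4 apply to it. Hence there is $K$ with $f(jt)\le Kf(t)$ for all real $t$ and $1\le j\le2m$. For $t>0$ take
$$a_j=1,\qquad b_j=2jt,\qquad x_i=(2i+1)t,\qquad w_j=(Ke^T)^j.$$
At $x_i$, each row $j<i$ costs at most $e^{-T}F_i$. Each row $j>i$ costs at most $K(Ke^T)^mf(-t)$. If $f(-t)/f(t)$ could be arbitrarily small, we would obtain an $(m,me^{-T})$-system. So this ratio is bounded below. Exchanging the two half-lines bounds it above. ∎

## 5 Lewis Weights Across Scales

In Section 6, a query of cost $e^v$ will see row $i$ with a coefficient that depends on $v-u_i$, where $u_i$ is the logarithm of its weight. The next lemma shows that few rows ever have a large Lewis weight as $v$ ranges over the whole line.

**Lemma 5.1.** *Let $\omega$ be a gauge, let $N\ge3$, and let $w_i>0$ and $u_i\in\mathbb R$ be arbitrary. Put $c_i(v)=w_i\omega(|v-u_i|)$. For every $t>0$,*
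$$\#\{i:\sup_v\tau_i(\mathbf c(v))>t\}\le \frac{d\log^CN}{t},$$
*where $C$ depends only on $\omega$.*

*Proof.* Suppose there are $m\ge1$ such rows. For each, choose a *witness* $v_i$ with $\tau_i(\mathbf c(v_i))>t$. Witnesses are counted with multiplicity.

**A tree.** The root is the set of all points $u_j$ and $v_i$. We split nodes at cut points on the line until only singletons remain. Put $\eta=1/(2\log_2N)$ and choose an integer $K=O(\log^2N)$ with $(1+\eta)^{K-1}>N$.

Consider a node with convex hull $[y,y+D]$, $D>0$. After reflecting if necessary, $[y,y+D/2)$ contains at most half of its witnesses. Let $n_k$ count its witnesses in $[y,y+kD/(2K))$. By the choice of $K$, some $0\le k<K$ has $n_{k+1}\le(1+\eta)n_k$. Cut at $y+(k+\frac12)D/(2K)$, and call the $n_{k+1}-n_k$ witnesses in that subinterval *spoiled*.

Charge the spoiled witnesses to the witnesses of the left child, at most $\eta$ to each. That child has at most half of the node's witnesses, so each witness is charged at most $\log_2N$ times. Hence at most $m/2$ witnesses are ever spoiled.

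For a node $B$, let $\rho_B(u_j)$ be the diameter of the smallest node containing both $B$ and $u_j$. If $v_i$ is never spoiled, it is at distance at least $D/(4K)$ from the cut of every ancestor of diameter $D$. Therefore
$$|v_i-u_j|\le\rho_{\{v_i\}}(u_j)\le4K|v_i-u_j|\qquad\text{for all }j.\tag{3}$$

**Telescoping.** Let $\tau^B$ be the Lewis weights for the coefficients $w_j\omega(\rho_B(u_j))$. Write $\tau^B(B')=\sum_{j:u_j\in B'}\tau^B_j$.

Passing from $B$ to a child $B'$ multiplies the coefficients of the rows in $B'$ by a common factor at most $1$, and leaves the others unchanged. By (L1) and (L2), the Lewis weights do not increase inside $B'$ and do not decrease outside it. Their sum stays $d$, so
$$\sum_j(\tau_j^{B'}-\tau_j^B)_+=\tau^B(B')-\tau^{B'}(B').$$
Summed over the children of $B$, the right side is $\tau^B(B)-\sum_{B'}\tau^{B'}(B')$. Summed over the whole tree, it telescopes to at most $d$. Adding the weights at the root gives
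$$\sum_j\max_B\tau^B_j\le2d.$$

By (3) and (L3), each unspoiled witness has $\tau_i^{\{v_i\}}\ge t(8K)^{-C}$. Thus $mt/2\le2d(8K)^C$. ∎

The second lemma is needed only for Theorem 6.4.

**Lemma 5.2.** *Let $\mathcal C$ be a family of positive vectors, totally ordered coordinatewise, with $\mathbf c^0\le\mathbf c\le R\mathbf c^0$ for all $\mathbf c\in\mathcal C$. Then $\sum_i\sup_{\mathbf c\in\mathcal C}\tau_i(\mathbf c)\le d(1+\log R)$.*

*Proof.* Put $\Phi(\mathbf c)=\frac r2\log\det\mathbf M(\mathbf c)$, so that $\Phi(R\mathbf c)=\Phi(\mathbf c)+d\log R$. Given $\mathbf c,\mathbf c'$, let $\mathbf B=\mathbf M(\mathbf c)^{1/2}\mathbf M(\mathbf c')^{-1}\mathbf M(\mathbf c)^{1/2}$. By Jensen's inequality,
$$\sum_ic_i\mu_i(\mathbf c')=\sum_i\tau_i(\mathbf c)(\boldsymbol\theta_i^T\mathbf B\boldsymbol\theta_i)^{r/2}\ge\operatorname{tr}\mathbf B^{r/2}\ge d+\tfrac r2\log\det\mathbf B.$$
Hence $\sum_i(c_i'-c_i)\mu_i(\mathbf c')\le\Phi(\mathbf c')-\Phi(\mathbf c)$.

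It suffices to treat a finite chain $\mathbf c^0\le\dots\le\mathbf c^T=R\mathbf c^0$. By (L2),
$$\max_l\tau_i(\mathbf c^l)\le\tau_i(\mathbf c^0)+\sum_{l=1}^T(c_i^l-c_i^{l-1})\mu_i(\mathbf c^l).$$
Summing over $i$ proves the lemma. ∎

## 6 Coresets for Two-Term Losses

**Theorem 6.1.** *Let $f$ be a tame loss satisfying (1). For all $n$, $\mathbf A\in\mathbb R^{n\times d}$, $\mathbf b\in\mathbb R^n$ and $\epsilon\in(0,1)$, there is an $\epsilon$-coreset of size*
$$O\big(\epsilon^{-2}d^{\max(1,q/2)}\log^C(2d/\epsilon)\big).$$

Appending $\mathbf b$ to $\mathbf A$ raises $d$ by one and lets us assume $\mathbf b=0$. We delete zero rows and restrict to the span of the others. The main work is one round of halving, applied to $N$ rows with weights $w_i>0$.

Put $r_0=p$, $r_1=q$, $\mathbb R_0=(-\infty,0]$ and $\mathbb R_1=[0,\infty)$. A *profile* of an even loss $g$ is a pair of locally Lipschitz functions $\pi_0,\pi_1:\mathbb R\to(0,\infty)$ such that, for $k=0,1$:

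- **(P1)** $|(\log\pi_k)'(\xi)|\le C/(1+|\xi|)$ almost everywhere.
- **(P2)** $g(e^u)=e^{r_ku}\pi_k(r_ku)$ for $u\in\mathbb R_k$.
- **(P3)** $g(e^u)\ge C^{-1}e^{r_ku}\pi_k(r_ku)$ for all $u$.

Condition (P3) is the matching regularizer of the introduction: every row contributes a term of each degree.

Set $u_i=\log w_i$ and $c_i^k(v)=w_i\pi_k(v-u_i)$. Let $\tau_i^k(v)$ be the Lewis weights with exponent $\bar r_k=\min(r_k,2)$ and coefficients $c_i^k(v)^{\bar r_k/r_k}$. For $r_k\ge2$ these are the leverage scores of the rows $c_i^k(v)^{1/r_k}\mathbf a_i$.

**Proposition 6.2.** *Let $g$ be an even loss with a profile, and let $N$ exceed a sufficiently large constant. Let $\kappa\ge1$, and let $J$ be a set of rows with $\tau_i^k(v)\le\kappa/N$ for all $i\in J$, all $v$ and $k=0,1$. Write $y_i=\mathbf a_i^T\mathbf x$ and $G(\mathbf x)=\sum_iw_ig(y_i)$. Then, for independent uniform signs $\sigma_i$,*
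$$\mathbb E\sup_{\mathbf x\ne0}\frac{\big|\sum_{i\in J}\sigma_iw_ig(y_i)\mathbf 1_{y_i>0}\big|}{G(\mathbf x)}\le\Delta\log^CN,\qquad\Delta=\sqrt{\frac{\kappa^{\max(1,q/2)}}N}.$$

*Proof.* We may assume $\Delta\le1$. By continuity and monotone convergence, it suffices to treat a finite set $X$ of queries. We write $\Lambda$ for any quantity of the form $\log^CN$.

**Step 1: from a query to two $\ell_r$ vectors.** For a query $\mathbf x$, define its *scale* $v=\log G(\mathbf x)$, and put
$$\xi_i=v-u_i,\qquad\ell_i=\log|y_i|,\qquad h_i=\frac{w_ig(y_i)}{G(\mathbf x)},\qquad z_i^k=\Big(\frac{c_i^k(v)}{G(\mathbf x)}\Big)^{1/r_k}y_i.$$
Note that $\sum_ih_i=1$. Also put $\hat z_i^k=\operatorname{sgn}(z_i^k)|z_i^k|^{r_k/2}$. If $y_i=0$, then $h_i=z_i^k=0$.

Let $\phi(u)=\log g(e^u)$ and $S(\xi)=\operatorname{sgn}(\xi)\log(1+|\xi|)$. By (P1) and (P2), $\phi$ is Lipschitz with positive asymptotic slopes. Hence $|S(\phi(u))-S(r_ku)|\le C$ for all $u$ and both $k$. We also have $\xi_i=\phi(\ell_i)+\log(1/h_i)$ and $|S(\xi)-S(\xi')|\le2\log(1+|\xi-\xi'|)$.

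So by (P1), the numbers $\pi_k(\xi_i)$ and $\pi_k(r_k\ell_i)$ agree within a factor $\log^C(e^2/h_i)$. Now (P3) gives $|z_i^k|^{r_k}\le Ch_i\log^C(e^2/h_i)$, and therefore
$$\sum_i|z_i^k|^{r_k}\le\Lambda\qquad(k=0,1).\tag{4}$$
Conversely, (P2) gives a fixed $\Lambda_1=\log^CN$ such that
$$\sqrt{h_i}\le\Lambda_1|\hat z_i^k|\qquad\text{if }h_i\ge N^{-2}\text{ and }\ell_i\in\mathbb R_k.\tag{5}$$

**Step 2: entropy at one scale.** Fix $k$ and $v$, and put $r=r_k$. Let $B^k(v)$ be the unit $\ell_r$ ball of the subspace $\{(c_i^k(v)^{1/r}\mathbf a_i^T\mathbf x)_i:\mathbf x\in\mathbb R^d\}$. We claim two things:

- $|\hat z_i|\le\Delta$ for all $\mathbf z\in B^k(v)$ and $i\in J$.
- For every $\delta>0$, the ball splits into at most $\exp(C\Delta^2\delta^{-2}\log N)$ sets, on each of which every $\hat z_i$, $i\in J$, varies by at most $\delta$.

Let $r\le2$. Put $\zeta_i=z_i/\tau_i^{1/r}=\langle\boldsymbol\theta_i,\mathbf M^{1/2}\mathbf x\rangle$. Then
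$$\|\boldsymbol\zeta\|_\infty^2\le\|\mathbf M^{1/2}\mathbf x\|_2^2=\sum_i\tau_i\zeta_i^2\le\|\boldsymbol\zeta\|_\infty^{2-r}\|\mathbf z\|_r^r.$$
So $\|\boldsymbol\zeta\|_\infty\le1$, which gives the first claim. Applied to differences, the same inequality shows that a subset of $\|\boldsymbol\zeta\|_\infty$-diameter $2t$ has Euclidean diameter $O(t^{1-r/2})$ in the variable $\mathbf M^{1/2}\mathbf x$. By the dual Sudakov inequality, it splits into $\exp(Ct^{-r}\log N)$ sets of $\|\boldsymbol\zeta\|_\infty$-diameter $t$. Do this for $t=1,\frac12,\dots$ until the diameter $t$ satisfies $t^r\le\delta^2/(4\Delta^2)$. Since $|\hat z_i-\hat z_i'|\le2|z_i-z_i'|^{r/2}$, the second claim follows.

Let $r>2$. Then $\|\mathbf z\|_2\le N^{1/2-1/r}$. On the subspace, each coordinate $i\in J$ is a functional of Euclidean norm at most $\sqrt{\kappa/N}$. So $|z_i|\le R:=\sqrt\kappa N^{-1/r}$, and $R^r\le\Delta^2$. Since $|\hat z_i-\hat z_i'|\le rR^{r/2-1}|z_i-z_i'|$, one application of the dual Sudakov inequality gives the second claim.

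**Step 3: polynomially many scales suffice.** Put $\eta=N^{-3}$. Cut the line at the points $u_i$ and at the midpoints between consecutive ones. Each piece has a nearest point $u_*$ among the $u_i$, and $v-u_*$ has constant sign on it.

Put $D_i=1+|u_i-u_*|$. Cut the piece further wherever $|v-u_*|=j\eta D_i$, for all $i$ and all integers $1\le j\le\eta^{-2}$. In total we obtain at most $N^9$ intervals. On each interval $I$, every row is of one of two kinds.

- *Moving:* $|v-u_*|\ge D_i/\eta$ throughout $I$. Then $v-u_i$ has constant sign, $|v-u_i|\ge N^3/2$, and $c_i^k(v)=e^{O(\eta)}w_i\pi_k(v-u_*)$.
- *Steady:* otherwise. Then $|I|\le\eta D_i\le2\eta(1+|v-u_i|)$ for all $v\in I$, so $c_i^k(v)$ varies on $I$ by a factor $e^{O(\eta)}$.

Fix $k$. Among the scales in $I$ of queries in $X$, let $v^-$ minimize and $v^+$ maximize $\pi_k(v-u_*)$. For every such scale $v$, both vectors
$$\mathbf c^k(v^-)\qquad\text{and}\qquad\frac{\pi_k(v-u_*)}{\pi_k(v^+-u_*)}\,\mathbf c^k(v^+)$$
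are at most $e^{O(\eta)}\mathbf c^k(v)$. Up to a factor $e^{O(\eta)}$, the first equals $\mathbf c^k(v)$ on the steady rows and the second equals it on the moving rows.

Substitute these vectors for $\mathbf c^k(v)$ in the definition of $\mathbf z^k$, and use (4). Up to factors $e^{O(\eta)}$, the vector $\mathbf z^k$ agrees on the steady rows with a point of $\Lambda B^k(v^-)$. It agrees in the same sense on the moving rows with a point of $\Lambda B^k(v^+)$.

Apply Step 2 to these four balls for each interval. For every $\delta\ge1/N$, the set $X$ splits into at most
$$N^9\exp(\Lambda\Delta^2/\delta^2)\tag{6}$$
classes. Within a class, the scales lie in one interval, and each $\hat z_i^k$ with $i\in J$ and $k=0,1$ varies by at most $\delta$.

**Step 4: back to the loss.** Put $e_i=\sqrt{h_i}\,\mathbf 1_{y_i>0}$. We show that two queries in one class satisfy $|e_i-e_i'|\le\Lambda\delta$ for $i\in J$.

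Drop the index $i$ and assume $h\ge h'$. We may assume $\sqrt h>C_1\Lambda_1\delta$ for a large constant $C_1$, since otherwise the claim is trivial. In particular $h\ge N^{-2}$. Choose $k$ with $\ell\in\mathbb R_k$, and write $r,\pi,z$ for $r_k,\pi_k,z^k$.

By (5), $\gamma:=\delta/|\hat z|\le\Lambda_1\delta/\sqrt h<1/C_1$. So $z$ and $z'$ have the same sign, and $|\log(z'/z)|\le C\gamma$. For both queries, the definitions give
$$r\ell=\xi-\log\pi(\xi)+r\log|z|,\tag{7}$$
$$\log h=r\log|z|+\big(\phi(\ell)-r\ell\big)-\log\pi(\xi).\tag{8}$$

Suppose the row is steady. Then $|\xi'-\xi|\le2\eta(1+|\xi|)$, and $\log\pi(\xi)$ changes by $O(\eta)$. Also $1+|\xi|\le C(1+|\ell|)\log N$. So (7) gives
$$|\ell'-\ell|\le C(\gamma+\eta\log N)(1+|\ell|)\le(1+|\ell|)/2.$$
Between $\ell$ and $\ell'$ we have $|\phi'-r|\le C/(1+|\ell|)$. This follows from (P1) and (P2) if $|\ell|\ge1$, and from the Lipschitz bound otherwise. Hence (8) gives
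$$|\log(h'/h)|\le C(\gamma+\eta\log N).\tag{9}$$

Suppose the row is moving. By (4) and (5), $\log|z|$ and $\log|z'|$ are $O(\log N)$ in absolute value. So (7) gives $r\ell=\xi+O(\log|\xi|)$ for both queries. As $\xi$ and $\xi'$ have the same sign, $\ell'$ also lies in $\mathbb R_k$. By (P1), (P2) and (8), both queries satisfy $\log h=r\log|z|+O(\eta\log N)$. Again (9) holds.

In either case $|e-e'|\le C\sqrt h\,(\gamma+\eta\log N)\le\Lambda\delta$.

**Step 5: chaining.** We must bound $\mathbb E\sup|\sum_{i\in J}\sigma_ie_i^2|$. Restrict $\mathbf e$ to $J$ and square it coordinatewise. Since $\|\mathbf e\|_2\le1$,
$$\|\mathbf e^2-\mathbf e'^2\|_2\le2\|\mathbf e-\mathbf e'\|_\infty.$$
By (4), (5) and Step 2, we also have $\|\mathbf e^2\|_2\le\|\mathbf e\|_\infty\le\Lambda\Delta$.

By (6) and Step 4, the vectors $\mathbf e^2$ satisfy $\log\mathcal N(t)\le9\log N+\Lambda\Delta^2/t^2$ for $t\ge t_0=\Lambda/N$. Since $\Delta\ge N^{-1/2}$, Dudley's inequality gives the bound $\Lambda\Delta$. ∎

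*Proof of Theorem 6.1.* Let $g$ be either of the even losses $f(|t|)$ and $f(-|t|)$. Both are comparable to $f$. Define $\pi_k$ on $\mathbb R_k$ by (P2), and extend it to an even function.

By (1), $\pi_k(\xi)\asymp\bar\omega_k(|\xi|)$, where $\bar\omega_k=\omega_k$ if $p<q$ and $\bar\omega_k=\omega_0+\omega_1$ if $p=q$. This gives (P3), and also
$$|\log\pi_k(2\xi)-\log\pi_k(\xi)|\le C.\tag{10}$$
For large $|\xi|$, tameness places the derivative of $\log\pi_k$ at $\xi$ between the slopes of its chords from $\xi/2$ to $\xi$ and from $\xi$ to $2\xi$. So (10) gives (P1) there. For bounded $\xi$, (P1) follows from the local Lipschitz condition.

Apply (L3) and Lemma 5.1, with the gauge $\bar\omega_k^{\bar r_k/r_k}$, to both choices of $g$ and both values of $k$. With $\kappa=d\log^CN$, each application excludes at most $N/8$ rows. So one set $J$ with $|J|\ge N/2$ satisfies the hypothesis of Proposition 6.2 for both losses.

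Use the proposition for $f(|t|)$ at $\mathbf x$ and for $f(-|t|)$ at $-\mathbf x$, and add. We obtain signs such that, for all $\mathbf x$,
$$\Big|\sum_{i\in J}\sigma_iw_if(\mathbf a_i^T\mathbf x)\Big|\le\epsilon_N\sum_iw_if(\mathbf a_i^T\mathbf x),\qquad\epsilon_N=\sqrt{\frac{d^{\max(1,q/2)}}N}\,\log^CN.$$
After negating all signs if necessary, at least half of them are $-1$. Replace $w_i$ by $(1+\sigma_i)w_i$ for $i\in J$. At most $3N/4$ rows remain.

Start from unit weights, and repeat while $N$ exceeds $C'\epsilon^{-2}d^{\max(1,q/2)}\log^{C'}(2d/\epsilon)$. The values of $N$ decrease geometrically, so for large $C'$ the errors $\epsilon_N$ sum to at most $\epsilon/2$. The final weights form an $\epsilon$-coreset. ∎

**Corollary 6.3.** *For a tame loss $f$ the following are equivalent.*

1. *For some $\epsilon\in(0,1)$, the one-dimensional problems have $\epsilon$-coresets of bounded size.*
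2. *For all $d$ and $\epsilon$, there are $\epsilon$-coresets of size bounded in terms of $f$, $d$ and $\epsilon$.*
3. *$f$ is a two-term loss.*

*When these hold, the exponent $\max(1,q/2)$ in Theorem 6.1 is optimal.*

*Proof.* The equivalence follows from Theorems 4.1 and 6.1. For optimality we rescale the query as in [1]. Take $\mathbf b=0$, add the coreset inequalities at $S\mathbf x$ and $-S\mathbf x$, and divide by $f(S)+f(-S)$. By (P1) and (P2),
$$\frac{f(St)+f(-St)}{f(S)+f(-S)}\to|t|^q\qquad(S\to\infty).$$
So a coreset for $f$ is also a coreset for $\|\mathbf{Ax}\|_q^q$. It needs $d$ rows when $\mathbf A$ has rank $d$. For $q>2$, choose $\mathbf A$ with $\|\mathbf{Ax}\|_q\asymp\|\mathbf x\|_2$. An embedding of $\ell_2^d$ into $\ell_q^N$ with constant distortion requires $N=\Omega(d^{q/2})$ [18]. ∎

### 6.1 Growth Rates for Power-Logarithmic Losses

The same tools measure how far a loss is from having bounded coresets. Let $0<p\le q\le2$ and $\alpha,\beta\in\mathbb R$. Let $f$ be a tame loss with
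$$f(t)\asymp|t|^p\log^\alpha(e/|t|)\quad(0<|t|\le1),\qquad f(t)\asymp|t|^q\log^\beta(e|t|)\quad(|t|\ge1).$$
Put $\gamma=-\max(\alpha,\beta)$ and, for $n\ge16$,
$$\Gamma(n)=\begin{cases}1&\text{if }p<q\text{ and }\alpha,\beta\ge0,\text{ or }p=q\text{ and }\alpha=\beta\ge0,\\(\log n)^{\min(1,\gamma)}&\text{if }p=q\text{ and }\gamma>0,\\\log\log n&\text{otherwise.}\end{cases}$$

**Theorem 6.4.** *Write $\Gamma=\Gamma(n)$. Every instance with $n$ rows has an $\epsilon$-coreset of size $O(\epsilon^{-2}d\,\Gamma\log^C(2d\Gamma/\epsilon))$. For fixed $\epsilon\in(0,1)$ and sufficiently large $n\ge d^2$, some instance requires size $\Omega_\epsilon(d\,\Gamma/\log(2\Gamma))$.*

*Proof.* The first case of $\Gamma$ is covered by Theorem 6.1 and Corollary 6.3, so we consider the other two.

**Upper bound.** For either even loss $g$, define $\pi_k$ on $\mathbb R_k$ by (P2). If $p<q$, extend it continuously by a constant. If $p=q$, use the formula in (P2) on the whole line. Then (P3) holds, and (P1) follows from (10) as before. In every case
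$$\pi_k(\xi)\asymp(1+\xi_-)^{\alpha'}(1+\xi_+)^{\beta'},$$
where $\xi_\pm=\max(\pm\xi,0)$ and $(\alpha',\beta')$ is $(\alpha,0)$, $(0,\beta)$ or $(\alpha,\beta)$.

There are at most $\log_{4/3}n$ rounds of halving, so all $u_i$ lie in $[0,L]$ with $L=3\log n$. We bound $\Sigma=\sum_i\sup_v\tau_i^k(v)$. For $v\notin[-L,2L]$, the numbers $\pi_k(v-u_i)$ are mutually comparable. By (L1) and (L3), these scales contribute $O(d)$.

Now let $v\in[-L,2L]$. If $\max(\alpha',\beta')\ge0$, then $\pi_k$ is comparable to a monotone function or to a sum of two. Each varies by a factor $L^{O(1)}$ on $[-2L,2L]$. Lemma 5.2 and (L3) give $\Sigma=O(d\log L)$.

If $p=q$ and $\gamma>0$, multiplying $\pi_k$ by $(1+|\xi|)^\gamma$ reduces to the previous case. By (L1) and (L2), this changes Lewis weights by a factor $O(L^\gamma)$, so $\Sigma=O(dL^\gamma\log L)$. Rounding $v$ to an integer also gives $\Sigma=O(dL)$.

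Thus $\Sigma=O(d\,\Gamma\log(2\Gamma))$ in all cases. By Markov's inequality, at most $N/8$ rows have $\sup_v\tau_i^k(v)>8\Sigma/N$. The halving argument of Theorem 6.1 now applies with $\kappa=O(d\,\Gamma\log(2\Gamma))$.

**Lower bound.** Here constants may depend on $\epsilon$. Put $\delta=(1-\epsilon)/11$ and $T=\log(m/\delta)$. It suffices to find an $(m,\delta)$-system with all $b_j=0$, with $2mW\le\sqrt n$, and with $m=\Omega(\Gamma/\log(2\Gamma))$. We then place the instance of Lemma 4.2 on each of the $d$ coordinate axes, and pad with zero rows.

*Case 1: $p=q$ and $\gamma>0$.* Put $\gamma'=\min(1,\gamma)$. Take $a_j=e^{j\rho}$, $w_j=a_j^{-p}$ and $x_i=1/a_i$, where $m\rho=c\log n$ for a small constant $c$. The cost of the other rows, relative to $F_i$, is at most
$$C\sum_{j=1}^m(j\rho)^{-\gamma'}\le C(m\rho)^{-\gamma'}m\log(2m).$$
This is at most $\delta$ for some $m=\Omega(\Gamma/\log(2\Gamma))$.

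*Case 2: $p=q$, $\gamma\le0$ and $\alpha\ne\beta$.* Condition (2), or its reflection, holds for some $z$ with $\log z=O(m\log(2m))$. The resulting peak has $\log W=O(mz)$.

*Case 3: $p<q$ and $\min(\alpha,\beta)<0$.* By reflection, assume $\beta<0$. Then $\phi(u)-qu=\beta\log u+O(1)$ for $u\ge1$. The points $z_j=K^j$ form a valley for a suitable $K$ with $\log K=O(T)$. It has $\log W=O(K^m)$.

In the last two cases $\log\log W=O(m\log(2m))$. So we can take $m=\Omega(\log\log n/\log\log\log n)$. ∎

## 7 Conclusion and Discussion

A tame loss has coresets of size independent of $n$ exactly when it is comparable to a sum of two powers, each multiplied by a gauge of $|\log|t||$. Dimension one decides the question. When the answer is positive, the dependence on $d$ is that of the larger power, up to logarithms.

Some non-oscillation assumption is necessary for a characterization of this form. Let $\theta$ be the piecewise linear interpolation of a two-sided sequence over $\{1,2\}$ that contains every finite word. Then $f(t)=t^2\theta(\log_2|t|)$ is a loss comparable to $t^2$. Take $4^{m-j}$ copies of the row $2^j$, for $j=1,\dots,m$. At the query $2^k$, group $j$ costs $4^{m+k}\theta(j+k)$. A coreset meeting at most $m/2$ groups cannot distinguish the all-ones word from the word that equals $2$ on the missed groups. Hence it fails for $\epsilon<1/5$.

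Our upper bounds are existence results, and we have not optimized the logarithmic exponents, which depend on $f$. Constructing these coresets in input-sparsity time remains open. So do the growth rates for tame losses outside the power-logarithmic family.
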